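\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tht}{\tilde{\theta}}
\newcommand{\ths}{\theta^{*}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A Short Stability Proof for Nesterov-Accelerated Concurrent Learning
in Lyapunov-Based Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Papi and Patil recently combined momentum with concurrent learning to adapt
all weights of a deep neural network that controls an uncertain second-order
system. Their main theorem states that, under conditions on the gains, the
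initial error, and the size of the residual, the closed-loop errors stay in
a prescribed ball and converge exponentially to an ultimate bound. A second,
at least as tight, ultimate bound holds if the recorded data are finitely
exciting. However, the proof estimates the Lyapunov derivative term by term
and imports the analysis of the state-derivative observer. This paper gives
a shorter, self-contained proof with the same hypotheses and constants. The
observer and the adaptive loop are shown to be two instances of one perturbed
linear system, so that a single elementary dissipation inequality covers
both. For the adaptive loop, the inequality is verified by completing one
square and evaluating the weighted norm of one disturbance vector.
\end{abstract}

\begin{IEEEkeywords}
Adaptive control, concurrent learning, deep neural networks, dissipation
inequalities, higher-order tuners.
\end{IEEEkeywords}

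\section{Introduction}
\IEEEPARstart{L}{yapunov}-based deep neural networks (DNNs) adjust every
layer online with update laws that guarantee tracking \cite{Patil2022}.
Tracking alone does not identify the weights. Concurrent learning (CL)
supplies the missing information from a stack of recorded data
\cite{Chowdhary2013}, and it was extended to all layers of a DNN in
\cite{Hart2025,Hart2025arXiv}, where an observer estimates the unmeasured
accelerations that the stack requires.

Higher-order tuners add a momentum state to the update law
\cite{Morse1992,Gaudio2021}. They have been combined with composite
adaptation \cite{Boffi2021}, with CL for linearly parameterized models
\cite{LeTeel2022,Le2022}, and with DNNs that use no recorded data
\cite{Le2025}. Papi and Patil \cite{Papi2026} joined momentum, CL, and DNNs
in the Nesterov-accelerated concurrent learning (NACL) law. Under gain,
initial-error, and residual conditions, their Theorem~1 gives two explicit
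exponential bounds on the tracking and weight errors. One holds from the
initial time, and the other holds once the stack is finitely exciting.

However, the proof in \cite{Papi2026}, which appears to be the only one
available, is a long calculation. The Lyapunov derivative is split into
groups, the cancellations are located one at a time, and the switching of the
adaptation gain is tracked with an indicator. Four successive upper bounds
and seven applications of Young's inequality then produce the constants. The
observer needs a separate analysis, which is quoted from \cite{Hart2025}.

This paper proves the same theorem from one elementary inequality,
Lemma~\ref{lem:diss}, which is used twice. Three observations make this
possible. First, the observer errors and the errors of the adaptive loop
satisfy equations of the same form. Second, when the stack and the leakage
are merged into one matrix, all couplings in the adaptive loop are
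skew-symmetric except one, and the normalization turns that one into a
perfect square. Third, the approximation error, the Taylor remainder, the
observer error, and the leakage bias form a single vector, and the constants
of \cite{Papi2026} come from one weighted norm of it. No lemma of
\cite{Papi2026} or \cite{Hart2025} is invoked.

The error coordinates, the Lyapunov function, and the first-exit argument are
retained from \cite{Papi2026}. The Lyapunov function and the settling time of
the observer are those of \cite[Lemma~3]{Hart2025arXiv}. Completing a square
against the normalization is standard for higher-order tuners
\cite{Gaudio2021,LeTeel2022}. Reading cancellations as skew-symmetry is
classical in adaptive control and passivity theory
\cite{Morgan1977,Schaft2017}, and passivity was used to design accelerated
update laws in \cite{Cho2023}. The closest formulation of this kind is
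\cite[Sec.~IV-A]{Patil2026Flow}, which splits a CL loop into skew and
dissipative parts and treats projection as a reaction term. That
decomposition concerns a first-order law with a linear parameterization,
exact data, and a constant gain. Here the same viewpoint is applied to the
full NACL loop.

\subsection{Notation}
The Euclidean norm and the induced matrix norm are written $\norm{\cdot}$,
and $(v_1,\dots,v_k)$ is the column obtained by stacking $v_1,\dots,v_k$. The
symbol $\succeq$ denotes the semidefinite order. States are locally
absolutely continuous, and relations involving their derivatives hold almost
everywhere. If $\dot V\le-c(V-\bar V)$ on $[s,t]$ for constants $c>0$ and
$\bar V$, then $\mathrm{e}^{c\tau}(V(\tau)-\bar V)$ is nonincreasing, so
\begin{equation}
V(t)\le\bar V+\big(V(s)-\bar V\big)\mathrm{e}^{-c(t-s)}.
\label{eq:integrate}
\end{equation}

\section{Problem Formulation and Control Design}
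The plant, controller, observer, and adaptation law below are those of
\cite{Papi2026}.

\subsection{System Model}
The plant is
\begin{equation}
\ddot x=f(X)+u,\qquad X\triangleq(x,\dot x)\in\R^{2n},
\label{eq:plant}
\end{equation}
where $f$ is unknown and continuously differentiable. The reference $x_d$ is
twice continuously differentiable, and $x_d$, $\dot x_d$, $\ddot x_d$ are
bounded. The tracking errors are $e\triangleq x-x_d$ and
$r\triangleq\dot e+\alpha_1e$, with $\alpha_1>0$.

The DNN $\Psi(X,\theta)\in\R^n$ is twice continuously differentiable, with
Jacobian $\J(X,\theta)\triangleq\partial\Psi/\partial\theta$. The constant
ideal weights $\ths$, the estimate $\hat\theta$, and the momentum variable
$\Lambda$ lie in
$\Theta\triangleq\{\theta\in\R^{n_\theta}:\norm{\theta}\le\bar\theta\}$. Let
\begin{equation*}
\vartheta\triangleq\ths-\Lambda,\quad
\eta\triangleq\hat\theta-\Lambda,\quad
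\tht\triangleq\ths-\hat\theta=\vartheta-\eta,
\end{equation*}
and let $\zeta\triangleq(r,e,\vartheta,\eta)$. For a radius $\chi>0$, define
$\mathcal D\triangleq\{\zeta:\norm{\zeta}<\chi\}$.

Since $X=(x_d+e,\ \dot x_d+r-\alpha_1e)$, there is a compact set $\Omega_X$
that contains $X$ whenever $\zeta\in\mathcal D$. Let $\bar\varepsilon$,
$\bar\J$, and $\bar\rho_0$ be any constants such that, for $X\in\Omega_X$ and
$\hat\theta\in\Theta$,
\begin{gather*}
\norm{f(X)-\Psi(X,\ths)}\le\bar\varepsilon,\qquad
\norm{\J(X,\hat\theta)}\le\bar\J,\\
\norm{\Psi(X,\ths)-\Psi(X,\hat\theta)-\J(X,\hat\theta)\tht}
\le\bar\rho_0\norm{\tht}^2 .
\end{gather*}
Such constants exist by compactness and Taylor's theorem. The explicit values
that \cite{Papi2026} takes from \cite{Patil2026Bounds} are one admissible
choice. The residual
$h(X)\triangleq f(X)-\Psi(X,\hat\theta)-\J(X,\hat\theta)\tht$, always
evaluated at the current weights, therefore satisfies
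\begin{equation}
\norm{h(X)}\le\bar\varepsilon+\bar\rho_0\norm{\tht}^2,
\qquad X\in\Omega_X .
\label{eq:h}
\end{equation}

\subsection{Closed-Loop Error System and Dissipation Inequality}
With a gain $k_1>0$, the control input is
\begin{equation}
u=\ddot x_d-\Psi(X,\hat\theta)-k_1r-e-\alpha_1\dot e .
\label{eq:u}
\end{equation}
Substituting \eqref{eq:u} into \eqref{eq:plant} and writing $\J$ for
$\J(X,\hat\theta)$ yields
\begin{equation}
\dot e=r-\alpha_1e,\qquad \dot r=-e-k_1r+\J\tht+h(X).
\label{eq:track}
\end{equation}
The following lemma treats systems of this shape. Its coefficients may depend
on time and on the state in any way.

\begin{lemma}\label{lem:diss}
Let the vectors $p$, $y$ and the symmetric matrix $Q$ be locally absolutely
continuous and satisfy
\begin{equation}
\dot p=Cy-\alpha p,\qquad Q\dot y=-C^\top p-Ky+w+\pi,
\label{eq:form}
\end{equation}
where $\alpha>0$ and $y^\top\pi\le0$. Suppose that
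$y^\top(K-\frac12\dot Q-W)y\ge0$ for a symmetric positive-definite matrix
$W$. Then $V\triangleq\frac12\norm{p}^2+\frac12y^\top Qy$ satisfies
\begin{equation*}
\dot V\le-\min\big\{\alpha,\tfrac12\lambda_{\min}(W)\big\}\norm{(p,y)}^2
+\tfrac12w^\top W^{-1}w .
\end{equation*}
\end{lemma}
\begin{proof}
The terms containing $C$ cancel in $\dot V$, so
$\dot V\le-\alpha\norm{p}^2-y^\top Wy+y^\top w$. The claim follows from
$2y^\top w\le y^\top Wy+w^\top W^{-1}w$.
\end{proof}

\subsection{Dynamic State-Derivative Observer}
The estimates $\hat r$ of $r$ and $\hat\Delta$ of $\ddot x$ have errors
$\tilde r\triangleq r-\hat r$ and $\tilde\Delta\triangleq\ddot x-\hat\Delta$,
collected in $z\triangleq(\tilde r,\tilde\Delta)$. With gains
$\alpha_2,k_\Delta>0$, the observer is
\begin{equation}
\begin{gathered}
\dot{\hat r}=\hat\Delta-\ddot x_d+\alpha_1\dot e+\alpha_2\tilde r,\\
\tfrac{d}{dt}(\hat\Delta-u)=\tilde r+k_\Delta\tilde\Delta,
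\end{gathered}
\label{eq:obs}
\end{equation}
initialized with $\hat r(t_0)=r(t_0)$ and
$\norm{\tilde\Delta(t_0)}\le\bar\Delta_0$. By \eqref{eq:plant},
\begin{equation}
\dot{\tilde r}=\tilde\Delta-\alpha_2\tilde r,\qquad
\dot{\tilde\Delta}=-\tilde r-k_\Delta\tilde\Delta+\dot f,
\label{eq:obs_err}
\end{equation}
where $\dot f\triangleq\frac{\partial f}{\partial X}\dot X$. For
$\zeta\in\mathcal D$ and $\hat\theta\in\Theta$, every term of \eqref{eq:u} is
uniformly bounded, and hence so are $\dot X=(\dot x,f(X)+u)$ and $\dot f$.
Let $\delta_f$ be any such bound on $\norm{\dot f}$.

Let $\Lambda_0\triangleq\min\{k_\Delta,2\alpha_2\}$. For a prescribed
accuracy $\delta_\Delta>0$, the feasibility condition on the gains and the
settling time $t_\Delta$ are given by
\begin{equation}
\begin{gathered}
q\triangleq\frac{\delta_f^2}{k_\Delta\Lambda_0}<\delta_\Delta^2,\\
t_\Delta\ge t_0+\frac1{\Lambda_0}
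\ln\max\Big\{1,\frac{\bar\Delta_0^2-q}{\delta_\Delta^2-q}\Big\}.
\end{gathered}
\label{eq:feas}
\end{equation}

\begin{lemma}\label{lem:obs}
If \eqref{eq:feas} holds and $\zeta\in\mathcal D$ on $[t_0,t]$ for some
$t\ge t_\Delta$, then $\norm{z(t)}\le\delta_\Delta$.
\end{lemma}
\begin{proof}
System \eqref{eq:obs_err} is \eqref{eq:form} with $(p,y)=z$,
$\alpha=\alpha_2$, $C=Q=I$, $K=k_\Delta I$, $w=\dot f$, and $\pi=0$.
Lemma~\ref{lem:diss} with $W=K$ gives
$\frac{d}{dt}\norm{z}^2\le-\Lambda_0(\norm{z}^2-q)$. By \eqref{eq:integrate}
and \eqref{eq:feas},
$\norm{z(t)}^2\le q+(\bar\Delta_0^2-q)\mathrm{e}^{-\Lambda_0(t-t_0)}
\le\delta_\Delta^2$.
\end{proof}

\section{NACL Adaptation Law}
At time $t$, the history stack holds at most $N$ samples
$(X_i,u_i,\hat\Delta_i)$ recorded at times $t_i\in[t_\Delta,t]$. The
replacement rule is arbitrary, and sums run over the samples currently held.
Let $\J_i\triangleq\J(X_i,\hat\theta)$,
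$\hat u_i\triangleq\hat\Delta_i-\Psi(X_i,\hat\theta)$, and
$\Phi\triangleq\frac1N\sum_i\J_i^\top\J_i$. With positive gains
$\beta,\gamma_1,\gamma_2,\mu_1,\mu_2$, the NACL law is
\begin{equation}
\dot\Lambda=\proj\{\Gamma G\},\qquad
\dot{\hat\theta}=\proj\{-\beta\mathcal N\Gamma\eta\},
\label{eq:law}
\end{equation}
where
\begin{align*}
G&\triangleq\J^\top r-\frac{\gamma_1}{N}\sum_i\J_i^\top(u_i-\hat u_i)
   -\gamma_2\hat\theta,\\
\mathcal N&\triangleq1+\mu_1\norm{\J}^2+\mu_2\operatorname{tr}(\Phi).
\end{align*}

The symmetric gain $\Gamma$ starts with its spectrum in
$[\lambda_{\Gamma,\min},\lambda_{\Gamma,\max}]\subset(0,\infty)$. Let
$\kappa>0$ and $0<\nu<2$. The inverse $P\triangleq\Gamma^{-1}$ obeys
$\dot P=-\kappa P+\nu\gamma_1\Phi$ while the spectrum of $\Gamma$ is in the
interior of this interval, and $\dot P=0$ otherwise. Consequently,
\begin{equation}
\lambda_{\Gamma,\min}I\preceq\Gamma\preceq\lambda_{\Gamma,\max}I,
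\qquad \dot P\preceq\nu\gamma_1\Phi .
\label{eq:gain}
\end{equation}

As in \cite{Papi2026}, the projection is an operator that keeps $\Lambda$ and
$\hat\theta$ in $\Theta$ and whose corrections
$\pi_\Lambda\triangleq P\dot\Lambda-G$ and
$\pi_\theta\triangleq P\dot{\hat\theta}+\beta\mathcal N\eta$ satisfy
\begin{equation}
(\Lambda-\xi)^\top\pi_\Lambda\le0,\quad
(\hat\theta-\xi)^\top\pi_\theta\le0,\quad\forall\,\xi\in\Theta .
\label{eq:proj}
\end{equation}
In other words, each correction is zero or an inward normal to $\Theta$.

The closed loop is now put in the form \eqref{eq:form}. By \eqref{eq:plant},
$u_i-\hat u_i=\tilde\Delta(t_i)-\J_i\tht-h(X_i)$. Hence
$G=\J^\top r+M\tht+g$, where $M\triangleq\gamma_1\Phi+\gamma_2I$ and
\begin{equation}
g\triangleq\frac{\gamma_1}{N}\sum_i\J_i^\top
\big(h(X_i)-\tilde\Delta(t_i)\big)-\gamma_2\ths .
\label{eq:g}
\end{equation}
Moreover, $P\dot\vartheta=-G-\pi_\Lambda$ and
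$P\dot\eta=P\dot\vartheta-\beta\mathcal N\eta+\pi_\theta$. Since
$\tht=\vartheta-\eta$, these two equations and \eqref{eq:track} are exactly
\eqref{eq:form} with $p=e$, $y=(r,\vartheta,\eta)$, $\alpha=\alpha_1$,
$C=[\,I\ \ 0\ \ 0\,]$, $Q=\diag(I,P,P)$, and
\begin{equation}
K=\begin{bmatrix}
k_1I&-\J&\J\\
\J^\top&M&-M\\
\J^\top&M&\beta\mathcal NI-M
\end{bmatrix},\quad
w=\begin{bmatrix}h(X)\\-g\\-g\end{bmatrix}.
\label{eq:K}
\end{equation}
The remaining term is $\pi=(0,-\pi_\Lambda,\pi_\theta-\pi_\Lambda)$, and
\eqref{eq:proj} gives
\begin{equation*}
y^\top\pi=2\Big(\Lambda-\frac{\ths+\hat\theta}{2}\Big)^{\!\top}\pi_\Lambda
+(\hat\theta-\Lambda)^\top\pi_\theta\le0 .
\end{equation*}

\begin{assumption}[Finite Excitation]\label{ass:fe}
For some $\lambda_e>0$ and $\mathcal T>t_\Delta$, the inequality
$\Phi(t)\succeq\lambda_eI$ holds for all $t\ge\mathcal T$.
\end{assumption}

\section{Stability Analysis}
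For the adaptive loop, the function $V$ of Lemma~\ref{lem:diss} is
\begin{equation*}
V=\tfrac12\big(\norm{e}^2+\norm{r}^2+\vartheta^\top P\vartheta
+\eta^\top P\eta\big).
\end{equation*}
By \eqref{eq:gain},
\begin{equation}
\beta_1\norm{\zeta}^2\le V\le\beta_2\norm{\zeta}^2,
\label{eq:sandwich}
\end{equation}
where $\beta_1\triangleq\frac12\min\{1,\lambda_{\Gamma,\max}^{-1}\}$ and
$\beta_2\triangleq\frac12\max\{1,\lambda_{\Gamma,\min}^{-1}\}$.

The following conditions and constants are those of \cite{Papi2026}. With
$c_\nu\triangleq1-\nu/2$ and $d_\nu\triangleq1+\nu/2$, the gain conditions
are
\begin{equation}
\mu_1\ge\frac{2}{\beta k_1},\qquad
\mu_2\ge\frac{d_\nu\gamma_1}{\beta},\qquad
B\triangleq\beta-\gamma_2>0 .
\label{eq:gains}
\end{equation}
Let $A_0\triangleq\gamma_2$, $C_R\triangleq\bar\J\bar\rho_0$,
$D_0\triangleq\gamma_1\bar\J(\bar\varepsilon+\delta_\Delta)
+\gamma_2\bar\theta$, and, for $a>0$,
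\begin{align*}
\lambda(a)&\triangleq\min\{k_1/4,\ \alpha_1,\ a/2,\ B/2\},\\
\iota(a)&\triangleq\frac{2\bar\varepsilon^2}{k_1}
  +D_0^2\Big(\frac1a+\frac1B\Big),\\
\rho_q(a)&\triangleq\frac{2\bar\rho_0^2}{k_1}
  +\gamma_1^2C_R^2\Big(\frac1a+\frac1B\Big).
\end{align*}
For a rate $\lambda_d>0$, the domain, residual, and initial conditions are
\begin{gather}
4\rho_q(A_0)\chi^2\le\lambda(A_0)-\lambda_d,
\label{eq:domain}\\
\beta_2\max\big\{\iota(A_0)/\lambda_d,\ \norm{\zeta(t_0)}^2\big\}
<\beta_1\chi^2 .
\label{eq:initial}
\end{gather}
Under Assumption~\ref{ass:fe}, let
$A\triangleq c_\nu\gamma_1\lambda_e+\gamma_2$ and
$\lambda_{\mathcal T}\triangleq\lambda(A)-4\rho_q(A)\chi^2$. Since
$A\ge A_0$, \eqref{eq:domain} gives $\lambda_{\mathcal T}\ge\lambda_d$.

\begin{theorem}[{\cite[Theorem~1]{Papi2026}}]\label{thm:main}
Consider a solution of the closed loop formed by \eqref{eq:plant},
\eqref{eq:u}, \eqref{eq:obs}, and \eqref{eq:law}, with the initialization,
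history stack, gain $\Gamma$, and projection described above. Let
\eqref{eq:feas} and \eqref{eq:gains}--\eqref{eq:initial} hold. Then
$\zeta(t)\in\mathcal D$ for $t\ge t_0$, and $\norm{z(t)}\le\delta_\Delta$ for
$t\ge t_\Delta$. In particular, $\norm{\tilde\Delta(t_i)}\le\delta_\Delta$
for every retained sample. For $t\ge t_0$,
\begin{equation}
\norm{\zeta(t)}^2\le\frac{\beta_2}{\beta_1}\norm{\zeta(t_0)}^2
\mathrm{e}^{-\frac{\lambda_d}{\beta_2}(t-t_0)}
+\frac{\beta_2\iota(A_0)}{\beta_1\lambda_d}.
\label{eq:pre}
\end{equation}
If Assumption~\ref{ass:fe} also holds, then for $t\ge\mathcal T$,
\begin{equation}
\norm{\zeta(t)}^2\le\frac{\beta_2}{\beta_1}\norm{\zeta(\mathcal T)}^2
\mathrm{e}^{-\frac{\lambda_{\mathcal T}}{\beta_2}(t-\mathcal T)}
+\frac{\beta_2\iota(A)}{\beta_1\lambda_{\mathcal T}}.
\label{eq:post}
\end{equation}
\end{theorem}

\begin{proof}
Let $[t_0,t_e)$ be the largest interval starting at $t_0$ on which
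$\zeta\in\mathcal D$. It is nonempty by \eqref{eq:initial}. Let $(s,a,\ell)$
be $(t_0,A_0,\lambda_d)$ or, under Assumption~\ref{ass:fe},
$(\mathcal T,A,\lambda_{\mathcal T})$. Lemma~\ref{lem:diss} is applied to
\eqref{eq:K} on $[s,t_e)$ with
\begin{equation*}
W=\diag\big(\tfrac{k_1}{2}I,\ aI,\ BI\big),
\end{equation*}
for which $\min\{\alpha_1,\frac12\lambda_{\min}(W)\}=\lambda(a)$.

The choice of $a$ gives $c_\nu\gamma_1\Phi+\gamma_2I\succeq aI$, and
\eqref{eq:gains} gives
\begin{equation}
\beta(\mathcal N-1)I\succeq\tfrac{2}{k_1}\J^\top\J+d_\nu\gamma_1\Phi .
\label{eq:normalizer}
\end{equation}
The off-diagonal blocks of $K$ cancel in $y^\top Ky$, except for the two
corners. Using $\dot P\preceq\nu\gamma_1\Phi$ therefore yields
\begin{align*}
y^\top\big(K-\tfrac12\dot Q-W\big)y
&\ge\tfrac{k_1}{2}\norm{r}^2+2r^\top\J\eta\\
&\quad+\vartheta^\top\big(c_\nu\gamma_1\Phi+\gamma_2I-aI\big)\vartheta\\
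&\quad+\eta^\top\big(\beta(\mathcal N-1)I-d_\nu\gamma_1\Phi\big)\eta\\
&\ge\tfrac{1}{2k_1}\norm{k_1r+2\J\eta}^2\ge0 .
\end{align*}

Before $t_e$, the states $X$ and $X_i$ lie in $\Omega_X$, and
$\norm{\tilde\Delta(t_i)}\le\delta_\Delta$ by Lemma~\ref{lem:obs}. Thus
\eqref{eq:h} applies, and \eqref{eq:g} gives
$\norm{g}\le D_0+\gamma_1C_R\norm{\tht}^2$. Since $(b+c)^2\le2b^2+2c^2$,
\begin{align*}
\tfrac12w^\top W^{-1}w
&=\frac{\norm{h(X)}^2}{k_1}+\frac{\norm{g}^2}{2}\Big(\frac1a+\frac1B\Big)\\
&\le\iota(a)+\rho_q(a)\norm{\tht}^4 .
\end{align*}
Here $\norm{\tht}^4\le4\norm{\zeta}^4\le4\chi^2\norm{\zeta}^2$, and
$\lambda(a)-4\rho_q(a)\chi^2\ge\ell>0$. Lemma~\ref{lem:diss} and
\eqref{eq:sandwich} now give
\begin{equation}
\dot V\le-\frac{\ell}{\beta_2}\Big(V-\frac{\beta_2\iota(a)}{\ell}\Big)
\quad\text{on }[s,t_e).
\label{eq:decay}
\end{equation}

For $s=t_0$, it follows from \eqref{eq:integrate} and \eqref{eq:sandwich}
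that $\beta_1\norm{\zeta}^2$ never exceeds the left side of
\eqref{eq:initial} on $[t_0,t_e)$. Hence $\norm{\zeta}$ stays below a
constant smaller than $\chi$, and $t_e=\infty$ by continuity.
Lemma~\ref{lem:obs} then bounds $z$ for all $t\ge t_\Delta$. Finally,
applying \eqref{eq:integrate} and \eqref{eq:sandwich} to \eqref{eq:decay} for
the two choices of $(s,a,\ell)$ yields \eqref{eq:pre} and \eqref{eq:post}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} makes explicit four conventions on which
\cite{Papi2026} also relies. The approximation domain $\Omega_X$ contains the
states with $\zeta\in\mathcal D$. The observer starts from
$\hat r(t_0)=r(t_0)$, as in Lemma~2 of that paper. The settling time, for
which that paper gives no formula, is the expression in
\cite[Lemma~3]{Hart2025arXiv} with $\bar\Delta_0$ in place of
$\norm{z(t_0)}$, truncated below at $t_0$; any later time is also allowed.
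Lastly, the existence of a solution is presupposed. For a solution defined
only on $[t_0,t_f)$, the same proof gives the same estimates on that interval
and bounds all states, which rules out finite escape.
\end{remark}

\begin{remark}
The gain law enters the proof only through \eqref{eq:gain}, so a constant
gain and the continuously faded gain of \cite{Papi2026} are covered as well.
The normalization enters only through \eqref{eq:normalizer}. The theorem
therefore remains true with
$\mathcal N=1+\beta^{-1}\lambda_{\max}(\frac{2}{k_1}\J^\top\J
+d_\nu\gamma_1\Phi)$, which under \eqref{eq:gains} never exceeds the original
normalization.
\end{remark}

\section{Conclusion}
The NACL stability theorem of \cite{Papi2026} was derived, with its original
constants, from one dissipation inequality that applies to both the observer
and the adaptive loop. The gain conditions make one quadratic form
nonnegative, and the residual and remainder constants bound one weighted
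norm. The domain, residual, and initial conditions of the theorem were not
relaxed, and finite excitation is used only for the second bound. Since the
algorithm is unchanged, the reader is referred to \cite{Papi2026} for
simulations.

\end{document}
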